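\documentclass{siamltex}

\usepackage{amsmath,amsfonts}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Burst synchronization and within-burst synchrony changes for networks of weakly coupled elliptic bursters with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study networks of identical Bautin-type elliptic bursters with weak linear coupling and small multiplicative noise, in the limit of long bursts. Al Azad and Ashwin observed that such bursters can change their spike synchrony in the middle of each burst, and explained this for two bursters by forcing the slow variables to be equal. We remove that constraint and treat any number $n$ of bursters. From an explicit set of initial states, the following hold for exponentially many bursts with probability exponentially close to one.

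On every strongly connected network the bursts synchronize at a geometric rate, up to an error of the order of the coupling. On every undirected network the time-averaged correlation of the spikes then has, up to a similar error, the sign of an explicit function of the spike amplitude. For excitatory all-to-all coupling the spikes are almost perfectly inphase at each turning point of the spiking frequency. They are essentially no more coherent than random phases wherever that function is negative, so if both occur the synchrony changes within every burst. For large populations with strong non-isochronicity and nearly imaginary coupling of suitable sign, started with nearly equal slow variables, the change is a sharp step from incoherence to synchrony.
\end{abstract}

\section{Introduction}

An elliptic burster is a cell that alternates between trains of spikes and quiet intervals. It starts to spike through a subcritical Andronov-Hopf bifurcation and stops at a fold of limit cycles \cite{Izh00}. A population of such cells can synchronize in two senses, since the bursts may coincide and so may the spikes inside them. The relation between the two determines what signal the population can pass on.

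Izhikevich \cite{Izh00,Izh01} found that weak coupling readily synchronizes the bursts of normal form elliptic bursters. He traced this to the slow passage effect \cite{BER}: a silent cell lingers at an unstable rest state, from which a spiking neighbor can dislodge it. Al Azad and Ashwin \cite{AA} then found in simulations of two and three cells that the spikes can switch between inphase and antiphase during a synchronized burst, near a turning point of the spiking frequency. They explained this for two cells by a linear stability analysis in which the slow variables are constrained to be equal. They left open the analysis of the unconstrained system and the behavior of larger populations. Other analytical studies concern a single noisy burster \cite{SRT}, uncoupled bursters with a common input \cite{LSB}, and the singularities at which a pair of slow-fast cells loses its symmetry \cite{RRW,KP,VW}. We know of no earlier proof of burst synchronization for general networks of elliptic bursters, or of within-burst synchrony changes for the unconstrained system.

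In this article we prove both, for weak coupling and small noise. We consider $n\ge2$ cells with $z_j\in\C$, $u_j\in\R$ governed by
\begin{equation}\label{eq_main}
\left.\begin{aligned}
dz_j&=\Big[\big(u_j+2|z_j|^2-|z_j|^4+i\Omega(|z_j|^2)\big)z_j+\eps e^{i\alpha}\sum_{k}c_{jk}z_k\Big]dt+\nu z_j\,dW_j\\
\dot u_j&=\eta(a-|z_j|^2).
\end{aligned}\right\}
\end{equation}
Here $0<a<1$, the spiking frequency $\Omega$ is any smooth real function, and the $W_j$ are independent complex Wiener processes. The real connectivity matrix has $c_{jj}=0$ and $\sum_k|c_{jk}|\le1$. All-to-all coupling means $c_{jk}=1/n$ for $j\ne k$, and coupling is called excitatory if $\cos\alpha>0$. The equations of \cite{AA} are the all-to-all case with $\nu=0$ and
\begin{equation}\label{eq_AA}
\Omega(I)=\omega+\tfrac12\sigma r_m^2I-\tfrac14\sigma I^2,\qquad \kappa_1+i\kappa_2=\eps e^{i\alpha}/n .
\end{equation}
We fix a small $\eps>0$, let $\eta\to0$, and allow any noise amplitude with
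\begin{equation}\label{eq_noise}
e^{-\vartheta/\eta}\le\nu\le\sqrt\eta ,
\end{equation}
where $\vartheta>0$ is a small constant. As in the simulations of \cite{AA}, the noise keeps solutions from sticking at unstable states. It is additive there. We take it multiplicative, so that the slow passage effect survives as $\eta\to0$.

Suppose that at the start of one burst the $u_j$ lie in $[1-a,2]$ and differ by at most $1/2$. We prove the following for exponentially many bursts, with probability exponentially close to one.
\begin{itemize}
\item On any strongly connected network, each burst multiplies the spread of the $u_j$ by at most $a/(2-a)$, up to an error $O(\eps)$ (Theorem~\ref{thm_burst}).
\item On any connected undirected network, the time-averaged correlation of the spikes then has, up to $O(\eps)$, the sign of
\begin{equation}\label{eq_G}
G(I)=\cos\alpha-S(I)\sin\alpha,\qquad S(I)=\frac{\Omega'(I)}{2(I-1)},
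\end{equation}
where $I$ is the current squared amplitude (Theorem~\ref{thm_sign}).
\item For excitatory all-to-all coupling the spikes are almost perfectly inphase near each turning point of $\Omega$ (Theorem~\ref{thm_turn}). If the burst contains a turning point and a stretch with $G<0$, the synchrony therefore changes within every burst, for every $n\ge2$ (Corollary~\ref{cor_change}).
\item For (\ref{eq_AA}) with $\kappa_2<0<\kappa_1\ll|\kappa_2|$, large $\sigma$, large $n$ and nearly equal initial $u_j$, the population is incoherent up to the turning point and inphase after it (Theorem~\ref{thm_sharp}).
\end{itemize}

The constraint of \cite{AA} cannot be removed by a routine perturbation argument. Differences of order $\eps$ between the $u_j$ detune the spikes as strongly as the coupling pulls on them. The phases thus form a heterogeneous oscillator network whose attractors are unknown. We avoid describing these attractors by showing that a noisy solution cannot follow any motion that expands volume in a dominating set of directions.

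Section~\ref{sec_model} sets up the model and proves this volume estimate. Section~\ref{sec_burst} treats burst synchronization, Section~\ref{sec_spike} spike synchronization within a burst, and Section~\ref{sec_large} large populations. We finish with a discussion in Section~\ref{sec_discuss}.

\section{The model for coupled Bautin bursters}\label{sec_model}

\subsection{Amplitude and phase of a burster}

Write $z_j=e^{x_j+i\theta_j}$ and $I_j=|z_j|^2$. An isolated cell without noise has $\dot x=u+1-(I-1)^2$. Its rest state is stable for $u<0$, and for $u>-1$ it has a stable spiking state with
$$
I=I^+(u):=1+\sqrt{1+u}.
$$
We use a prime for derivatives in the slow time $\tau=\eta t$. On the spiking branch $u'=a-I^+(u)$, so the slow time left before the fold at $u=-1$ is
$$
\Phi(u)=\int_{-1}^u\frac{dv}{I^+(v)-a}.
$$

We call (\ref{eq_main}) with $\eta=\nu=0$ the {\em frozen system}. For $I_j>1$ and $u_j>-1$ define the smooth functions
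$$
S_j=\frac{\Omega(I_j)-\Omega(I^+(u_j))}{(I_j-I^+(u_j))(I_j+I^+(u_j)-2)},\qquad \phi_j=\theta_j+\int S_j\,dx_j,
$$
where the integral is taken at fixed $u_j$ from the spiking branch. On that branch $S_j=S(I_j)$. The angle $\phi_j$ is the usual asymptotic phase \cite{Kur}. With $K_j=e^{i\alpha}\sum_kc_{jk}z_k/z_j$, the frozen system is exactly
\begin{equation}\label{eq_phase}
\left.\begin{aligned}
\dot x_j&=u_j+1-(I_j-1)^2+\eps\re K_j\\
\dot\phi_j&=\Omega(I^+(u_j))+\eps\im\big[(1+iS_j)K_j\big].
\end{aligned}\right\}
\end{equation}
Note that the derivative of $\Omega(I^+(u))$ in $u$ is $S(I^+(u))$.

\subsection{Coupled bursters with small noise}

Let $\|z\|=\max_j|z_j|$. We start with $\|z\|=1$ at $T_0=0$. Burst $N$ begins at $T_N$ and ends at the first later time $T_N'$ with $\|z\|=1/2$. The first time after $T_N'$ with $\|z\|=1$ is $T_{N+1}$. The mean of a function over a time interval $J$ is written $\langle\cdot\rangle_J$.

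Fix all parameters other than $\eta$ and $\nu$. An event holds {\em with overwhelming probability} (w.o.p.) if there are $\vartheta,b>0$ such that its probability is at least $1-e^{-b/\eta}$ for all small $\eta$, all $\nu$ satisfying (\ref{eq_noise}), and all initial states under consideration. A statement holds {\em in every burst} if, for some $b>0$, it holds w.o.p.\ simultaneously for all $N\le e^{b/\eta}$. By the strong Markov property it suffices to prove it w.o.p.\ for one burst, and to check that the next burst starts from an allowed state.

The noise can be treated pathwise by a standard substitution. Given a starting time $t_0$, put
$$
\xi_j(t)=\nu\int_{t_0}^te^{s-t}\,dW_j(s),\qquad \tilde z_j=e^{-\xi_j}z_j .
$$
Since $dW_j^2=0$, It\^o's formula gives the ordinary differential equation
\begin{equation}\label{eq_path}
\dot{\tilde z}_j=e^{-\xi_j}F_j(z,u)+\xi_j\tilde z_j,\qquad \dot u_j=\eta(a-|z_j|^2),\qquad z_j=e^{\xi_j}\tilde z_j,
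\end{equation}
where $F_j$ is the drift in (\ref{eq_main}). As $\nu^2\le\eta$, the Gaussian tail bound shows that $|\xi|$ stays below any prescribed constant for a time $O(1/\eta)$, w.o.p. On bounded sets (\ref{eq_path}) is then as $C^1$-close to the frozen system as we wish, and the error in its first equation is $O(|\xi|\,\|z\|)$.

We call a quantity {\em negligible} if, for fixed $\eps$, it can be made arbitrarily small in this way and by reducing $\eta$. In differential inequalities we work with $\tilde z$, drop the tilde, and absorb negligible terms in the stated errors. A time that is bounded independently of $\eta$ is a negligible slow time.

\subsection{A volume estimate}

We first show that noise and coupling together spread the state in all $3n$ directions as soon as one cell spikes.

\begin{lemma}\label{lem_density}
Let the network be strongly connected and let $\eps,\gamma>0$. For initial states in a compact set on which $\|z\|\ge1$, there are a deterministic time $h_*<1$ and an event of overwhelming probability, determined by the noise up to $h_*$, on which the law of $(z(h_*),u(h_*))$ has density at most $e^{\gamma/\eta}$.
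\end{lemma}

\begin{proof}
Put $\varrho=e^{-\gamma_1/\eta}$, with $\gamma_1$ chosen below, and take $\vartheta\le\gamma_1$, so that $\nu\ge\varrho$. In this proof $o(1)$ refers to $\eta\to0$.

We use $n$ consecutive time steps, each of some length $h\le\varrho^2$. On a step write $W=W^0+\sum_i\lambda_i\psi_i$, where the $\psi_i$ are finitely many paths with orthonormal derivatives and $\lambda$ is a standard Gaussian vector independent of $W^0$. We condition on $W^0$. W.o.p.\ we have $|\lambda|\le1/\eta$ and $\sup|W^0|\le\sqrt h/\eta$, so that $\nu W=o(1)$. The variables $e^{-\nu W_j}z_j$ solve an ordinary differential equation with bounded right hand side. Hence any $z_j$ that starts with $|z_j|\ge\sqrt h$ changes only by a factor $1+o(1)$.

Suppose that $|z_k|\ge\varrho^p$ at the start of a step and that $c_{jk}\neq0$. Take $h=\varrho^{2p}$ and the single path $s/\sqrt h$ in $\re W_k$. The variational equation gives $\partial_\lambda z_k(s)=\nu z_k(0)sh^{-1/2}(1+o(1))$, and the derivatives of all other variables are smaller by a factor $O(s)$. Substituting in the equation for $z_j$ gives
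$$
\partial_\lambda z_j(h)=\tfrac12\eps e^{i\alpha}c_{jk}\,\nu z_k(0)h^{3/2}(1+o(1)).
$$
Thus $|z_j(h)|<\varrho^{4p+2}$ only for $\lambda$ in a set of length $O(\varrho)$. We begin with $p=1$ and a cell with $|z_k|\ge1$. By strong connectivity, after $n-1$ steps we have w.o.p.\ $|z_j|\ge\varrho^P$ for all $j$, where $P$ depends only on $n$.

For the last step take $h=\varrho^{2P}$ and $3n$ paths: $s/\sqrt h$ in each $\re W_j$ and each $\im W_j$, and $\sqrt3\,s(h-s)h^{-3/2}$ in each $\re W_j$. In the coordinates $(\log z_j,u_j)$ the drift has Lipschitz constant $O(\varrho^{-P})=o(1/h)$. A unit variation of $\lambda$ therefore produces
$$
\delta\log z_j(s)=\nu\big(\delta W_j(s)+o(\sqrt h)\big),\qquad
\delta u_j(h)=-2\eta\nu I_j(0)\Big(\int_0^h\re\delta W_j\,ds+o(h^{3/2})\Big).
$$
Divide these components by $\nu\sqrt h$ and $\eta\nu I_j(0)h^{3/2}$ respectively. The derivative of the final state in $\lambda$ is then within $o(1)$ of a fixed invertible matrix on the ball $|\lambda|\le1/\eta$. So $\lambda\mapsto(z(h),u(h))$ is injective there, with Jacobian at least $\varrho^{C(n)}$. Take $\gamma_1=\gamma/C(n)$.
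\end{proof}

Let $(p,q)$ be smooth coordinates on part of the state space, independent of $\eta$ and $\nu$, where $p$ has $d$ components. Some coordinates may be angles. For the frozen system write $A=\partial\dot p/\partial p$ and $B=\partial\dot p/\partial q$. Let $\mathcal U$ be a region on which $\|z\|\ge1$ and which in these coordinates is the product of a compact convex set and a torus. We call $\mathcal U$ {\em admissible} if there is $\mu\in\R$ such that the linearized frozen system satisfies
\begin{equation}\label{eq_cone}
\dot Q>\mu Q,\qquad Q=|\delta p|^2-|\delta q|^2,
\end{equation}
at every point of $\mathcal U$ and for every nonzero tangent vector.

The next result is a finite-time relative of the volume lemma of Bowen and Ruelle \cite{BR} and of Ruelle's positivity of entropy production \cite{Rue}.

\begin{proposition}\label{prop_volume}
Let the network be strongly connected, let $\mathcal U$ be admissible, and let $\eps,\gamma,\ell,L>0$. W.o.p., every interval $J\subset[0,L/\eta]$ of length at least $\ell/\eta$ that the solution spends in $\mathcal U$ satisfies
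\begin{equation}\label{eq_volume}
\langle\tr A\rangle_J\le d\,\sup_{\mathcal U}\|B\|+\gamma .
\end{equation}
\end{proposition}

\begin{proof}
Unroll the angles, so that $\mathcal U$ is convex. Inequality (\ref{eq_cone}) persists on a slightly larger convex set $\mathcal U'$, and for (\ref{eq_path}) when $\xi$ and $\eta$ are small. Fix such a path $\xi$ and consider the solutions that stay in $\mathcal U'$ for a time $T$. The difference of two of them obeys a linear equation whose matrix is an average of Jacobians over $\mathcal U'$. So the condition $Q>0$ is preserved, both for differences and for tangent vectors.

Now fix $q(0)$. It follows that $p(0)\mapsto p(T)$ is injective on these solutions. It also follows that the plane $\delta q=0$ evolves into the graph of a linear map $\Pi$ with $\|\Pi\|\le1$. Hence, up to a negligible error,
$$
\frac{d}{dt}\log\det\frac{\partial p(t)}{\partial p(0)}=\tr(A+B\Pi)\ge\tr A-d\|B\|.
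$$
If (\ref{eq_volume}) fails and $\mathcal U'$ is close enough to $\mathcal U$, the determinant at time $T$ is at least $e^{\gamma T/2}$. For initial angles in a fundamental domain, $p(T)$ lies in a ball of radius $O(1+T)$. By the area formula and Fubini's theorem, the initial states for which (\ref{eq_volume}) fails have Lebesgue measure $O((1+T)^de^{-\gamma T/2})$.

Moving the ends of $J$ by a bounded amount changes the mean by $O(\eta)$. So it suffices to treat the $O(\eta^{-2})$ intervals $[t_0,t_1]$ with integer ends. Apply Lemma~\ref{lem_density} at time $t_0$ with $\gamma\ell/4$ in place of $\gamma$, and restart (\ref{eq_path}) at $t_0+h_*$. The later noise is independent of the state at that time. Multiplying the density bound by the measure bound gives an exponentially small probability.
\end{proof}

\section{Burst synchronization for a connected network}\label{sec_burst}

Let $\Delta=\max_ju_j-\min_ju_j$ and $\Delta_N=\Delta(T_N)$. We consider initial states with
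\begin{equation}\label{eq_initial}
\|z\|=1,\qquad 1-a\le u_j\le2,\qquad \Delta\le\tfrac12 .
\end{equation}
The phases are arbitrary, and all cells but one may be exactly at rest.

\begin{theorem}\label{thm_burst}
Let the network be strongly connected, let $\eps>0$ be sufficiently small, and assume (\ref{eq_initial}). In every burst the following hold, with constants that depend only on $a$.

{\rm(i)} Cell $j$ has $I_j\ge1$ from time $T_N+\eps^2/\eta$ until it stops spiking, which it does at time $T_N+(\Phi(u_j(T_N))+O(\eps))/\eta$.

{\rm(ii)} The state at $T_{N+1}$ again satisfies (\ref{eq_initial}), and
\begin{equation}\label{eq_map}
u_j(T_{N+1})-u_k(T_{N+1})=-a\big[\Phi(u_j(T_N))-\Phi(u_k(T_N))\big]+O(\eps).
\end{equation}

{\rm(iii)} $\Delta_{N+1}\le\frac{a}{2-a}\Delta_N+O(\eps)$ and $|u_j(T_{N+1})-1|\le2\Delta_{N+1}+O(\eps)$.
\end{theorem}

The mechanism is the one described by Izhikevich \cite{Izh00,Izh01}. The map (\ref{eq_map}) is the same as for uncoupled cells that receive a strong common kick \cite{LSB}. The main point of the proof is that the network supplies this kick itself, although inputs to a cell might cancel and a cell might follow an unstable forced oscillation.

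\begin{proof}
Shift time so that $T_N=0$, and put $r_j=|z_j|$. We have
\begin{equation}\label{eq_amp}
\big|\dot r_j-r_j\big(u_j+1-(I_j-1)^2\big)\big|\le\tfrac32\eps\|z\| .
\end{equation}
This keeps $\|z\|\le2$ while all $u_j\le3$, as will be the case throughout.

{\em Step 1: all cells start to spike.} For $\tau\le\eps^2$ we have $u_j\ge u_0:=(1-a)/2$. Choose $\varrho\in(0,1/2)$, independent of $\eps$, so that the fast Jacobian of an isolated cell has symmetric part at least $3u_0/4$ when $|z|\le2\varrho$ and $u\ge u_0$. For $\varrho\le r_j\le\sqrt2$ we have $\dot r_j\ge u_0\varrho-3\eps>0$. So each cell crosses this range at most once, upwards and in a bounded time. One cell does so at the start.

Suppose some cell has not reached $\sqrt2$ by $\tau=\eps^2$. Then there are a nonempty proper subset $E$ of the cells and an interval of length $\eps^2/(2n\eta)$ on which $r_j\le\varrho$ for $j\in E$ and $I_k\ge2$ for $k\notin E$. Take
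$$
p=(z_j)_{j\in E},\qquad q=\big((\theta_k,Mx_k)_{k\notin E},\,u/\eps\big),
$$
and let $\mathcal U$ be given by $|z_j|\le2\varrho$, $1\le I_k\le5$ and $u\in[u_0,3]^n$. Up to $O(\eps)$, the frozen Jacobian is block diagonal and vanishes in the $u$ directions. The block for $(\theta_k,Mx_k)$ is
$$
\begin{pmatrix}0&2I_k\Omega'(I_k)/M\\0&-4I_k(I_k-1)\end{pmatrix},
$$
whose symmetric part is at most $u_0/4$ if the constant $M$ is large. Hence (\ref{eq_cone}) holds with $\mu=u_0$. But $\tr A\ge du_0/2$ and $\|B\|=O(\eps)$, so by Proposition~\ref{prop_volume} there is w.o.p.\ no such interval. The remaining steps use only the smallness of $\xi$.

{\em Step 2: spiking.} For $r_j\ge1/2$, (\ref{eq_amp}) shows that $\dot x_j$ differs from $u_j+1-(I_j-1)^2$ by at most $6\eps$. Consider the band
\begin{equation}\label{eq_band}
I^+(u_j-7\eps)\le I_j\le I^+(u_j+7\eps),\qquad u_j\ge-1+8\eps .
\end{equation}
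On its edges, and outside it for $I_j\ge1$, $x_j$ moves towards its interior with speed at least $\eps$. The edges move at negligible speed. So the cell enters the band in negligible slow time and stays there. In the band, up to negligible errors,
$$
\frac{d}{d\tau}\Phi(u_j-7\eps)\le-1\le\frac{d}{d\tau}\Phi(u_j+7\eps).
$$
As $\Phi$ has Lipschitz constant $1/(1-a)$, it follows that
\begin{equation}\label{eq_clock}
\Phi(u_j(\tau))=\Phi(u_j(0))-\tau+O(\eps)
\end{equation}
until $u_j=-1+8\eps$.

{\em Step 3: the end of spiking.} Put $a_1=(1+a)/2$. While $I_j\ge a_1$ we have $u_j'\le-(1-a)/3$, and if also $u_j\le-1-7\eps$ then $\dot x_j\le-\eps$. So $I_j$ reaches $a_1$ within a further slow time $O(\eps)$, with $u_j=-1+O(\eps)$. By (\ref{eq_amp}), $r_j$ then falls to $O(\eps)$ in negligible slow time, and it stays there while $u_j\le-1/2$. During this time
\begin{equation}\label{eq_silent}
u_j(\tau)=-1+a\big(\tau-\Phi(u_j(0))\big)+O(\eps).
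\end{equation}
Let $D=a\max_{j,k}[\Phi(u_j(0))-\Phi(u_k(0))]$. Since $I^+(u)\ge2$ for $u\ge0$,
\begin{equation}\label{eq_D}
D\le\frac{a}{2-a}\Delta_N\le\frac{a}{4-2a}<\frac12 .
\end{equation}
By (\ref{eq_silent}), no silent cell reaches $u_j=-1/2$ before the last cell stops. At that moment all $u_j$ lie in $[-1,-1+D]$, up to $O(\eps)$.

{\em Step 4: slow passage.} By (\ref{eq_amp}), whenever $\|z\|=O(\eps)$ we have
\begin{equation}\label{eq_log}
\min_ju_j-2\eps\le\frac{d}{dt}\log\|z\|\le\max_ju_j+2\eps,
\end{equation}
and the lower bound holds for all $\|z\|\le\sqrt2$. So $\|z\|$ drops to $\eps$ in negligible slow time. Let it stay below $\eps$ for a slow time $\tau_0$. Then (\ref{eq_silent}) remains valid, and integration of (\ref{eq_log}) shows that $\tau_0$ is finite, with
$$
2-2D-O(\eps)\le a\tau_0\le2+O(\eps).
$$
At the end of this time all $u_j$ lie in $[1-2D,1+D]$, up to $O(\eps)$. By (\ref{eq_D}) they lie in $(1-a,2)$. Hence $\|z\|$ rises to $1$ in negligible slow time. Now (\ref{eq_silent}) gives (\ref{eq_map}) and $\Delta_{N+1}=D+O(\eps)$, and the remaining claims follow.
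\end{proof}

Near synchrony the slope of the map (\ref{eq_map}) is $-a/(1+\sqrt2-a)$. It depends neither on the network nor on the strength or phase of the coupling.

Call burst $N$ {\em settled} if $|u_j(T_N)-1|\le C_1\eps$ for all $j$. If $C_1=C_1(a)$ is large, then by (iii) every burst with $N\ge C_1\log(1/\eps)$ is settled, and so is every burst with $N\ge1$ and $\Delta_N\le\eps$. In a settled burst, (\ref{eq_clock}) and (\ref{eq_silent}) give
\begin{equation}\label{eq_spread}
\Delta\le C(a)\,\eps\qquad\mbox{for }T_N\le t\le T_{N+1}.
\end{equation}
This estimate takes the place of the constraint $\Delta=0$ of \cite{AA}.

\section{Spike synchronization within a burst}\label{sec_spike}

We keep the hypotheses of Theorem~\ref{thm_burst}. Let $\bar u$ be the mean of the $u_j$ and put $I=I^+(\bar u)$. During a settled burst $I$ decreases from about $1+\sqrt2$ to about $1$.

A {\em window} is an interval $J\subset[T_N+\eps/\eta,T_N']$ of length at least $\ell/\eta$ on which $I\ge1+\delta$. Here $\delta\in(0,1)$ is fixed before $\eps$, while $\ell>0$ is arbitrary and may be fixed after $\eps$. In a window of a settled burst, (\ref{eq_band}) and (\ref{eq_spread}) give
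\begin{equation}\label{eq_window}
I_j=I+O(\eps),\qquad S_j=S(I)+O(\eps),\qquad\phi_j=\theta_j+O(\eps).
\end{equation}
We measure spike synchrony by the order parameter and the correlation along edges,
$$
R=\Big|\frac1n\sum_je^{i\theta_j}\Big|,\qquad H=\frac1n\sum_{j,k}c_{jk}\cos(\theta_j-\theta_k).
$$
For all-to-all coupling $H=R^2-1/n$. Note that $1/n$ is the expected value of $R^2$ for independent uniform phases.

\subsection{A sign law for undirected networks}

The function $G$ in (\ref{eq_G}) is the familiar quantity that decides the linear stability of synchrony for identical weakly coupled oscillators \cite{Kur}. We show that it also constrains solutions far from synchrony, whatever the detuning caused by the $u_j$.

\begin{theorem}\label{thm_sign}
Let the network be connected with $c_{jk}=c_{kj}$, assume (\ref{eq_initial}), and fix $\delta$. There is a constant $C$ such that for all small $\eps>0$, in every settled burst, every window $J$ satisfies
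$$
\langle G(I)H\rangle_J\ge-C\eps .
$$
\end{theorem}

\begin{proof}
Take $p=(\phi,u/\eps^2)$ and $q=x/(M\eps)$. Let $\mathcal U$ be given by $1+\delta/2\le I_j\le5$ and $\delta^2/4-1\le u_j\le3$. By (\ref{eq_phase}) we have $A=O(\eps)$, $B=O(M\eps^2)$ and $\partial\dot q/\partial p=O(1/M)$, while $\partial\dot q/\partial q$ has symmetric part at most $-2\delta+O(\eps)$. So (\ref{eq_cone}) holds with $\mu=-\delta$ if the constant $M$ is large and $\eps$ is small.

Since $c_{jj}=0$ we have $\partial K_j/\partial\phi_j=-iK_j$. In a window, (\ref{eq_window}) and the symmetry of $c_{jk}$ give
$$
\tr A=-\eps\sum_j\re\big[(1+iS_j)K_j\big]=-\eps nG(I)H+O(\eps^2).
$$
Now apply Proposition~\ref{prop_volume} with $\gamma=\eps^2$.
\end{proof}

We may cut a window into pieces of slow length of order $\eps$, on which $G$ varies by $O(\eps)$. So over a fixed closed range of $I$ we have $\langle H\rangle\ge-O(\eps)$ if $G>0$ there, and $\langle H\rangle\le O(\eps)$ if $G<0$. For all-to-all coupling the second statement reads
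\begin{equation}\label{eq_chance}
\langle R^2\rangle\le\frac1n+O(\eps)\qquad\mbox{where }G<0 .
\end{equation}

\subsection{Synchrony at a turning point}

At a turning point of $\Omega$ we have $S=0$, so to first order the differences between the $u_j$ do not affect the spiking frequencies. This allows a much stronger conclusion.

\begin{theorem}\label{thm_turn}
Let the coupling be all-to-all with $n\ge2$ and $\cos\alpha\neq0$, assume (\ref{eq_initial}), and fix $\delta$. There is $S_0>0$, depending only on $n,a,\alpha,\delta$, with the following property. For all small $\eps>0$, in every settled burst, every window $J$ on which $|S(I)|\le S_0$ satisfies

{\rm(i)} $R\ge1-\delta$ at the end of $J$, if $\cos\alpha>0$;

{\rm(ii)} $\langle R^2\rangle_J\le\delta$, if $\cos\alpha<0$.
\end{theorem}

The proof compares the phases with the Sakaguchi-Kuramoto flow \cite{SK}
\begin{equation}\label{eq_SK}
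\dot\phi_j=\frac1n\sum_k\sin(\phi_k-\phi_j+\alpha),
\end{equation}
taken modulo rotations. A {\em pseudo-orbit} is a path that satisfies (\ref{eq_SK}) up to a uniformly small error. For a set $E$ of more than $n/2$ cells, let $\Sigma_E$ be the invariant set on which their phases agree. The generic behavior of (\ref{eq_SK}) is known \cite{WS,CEM}, and the identity (\ref{eq_WS}) below is the one behind the Lyapunov function of \cite{WS}. We need a description that also applies to pseudo-orbits.

\begin{lemma}\label{lem_SK}
Let $\cos\alpha>0$. For each $E$ with $|E|>n/2$ there is a hyperbolic equilibrium $P_E\in\Sigma_E$ whose unstable space is the tangent space of $\Sigma_E$. For $|E|=n$ it is the inphase state. Moreover:

{\rm(a)} Every invariant probability measure is carried by $\{R=0\}$ and the points $P_E$.

{\rm(b)} Each $P_E$ has arbitrarily small neighborhoods $\mathcal N_E'\subset\mathcal N_E$, with $\mathcal N_E$ compact and convex, such that a pseudo-orbit with sufficiently small error stays in $\mathcal N_E$ between any two visits to $\mathcal N_E'$. For $|E|=n$ it stays in $\mathcal N_E$ at all times after a visit to $\mathcal N_E'$.
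\end{lemma}

\begin{proof}
Put $g_j=\frac1n\sum_k\cos(\phi_k-\phi_j+\alpha)$. Direct calculation gives
\begin{equation}\label{eq_WS}
\frac{d}{dt}\log|e^{i\phi_j}-e^{i\phi_k}|=-\frac{g_j+g_k}{2},\qquad\sum_jg_j=nR^2\cos\alpha .
\end{equation}
For an ergodic measure, the partition into clusters of equal phase is almost surely constant. By recurrence, the means $\bar g_j$ satisfy $\bar g_j+\bar g_k=0$ whenever $j$ and $k$ are in different clusters. If there are three or more clusters, or two of equal size, this forces $\sum\bar g_j=0$ and so $R=0$.

For two clusters $E$ and $E^c$, with $s=2|E|/n-1>0$, the difference $\varphi=\phi_{E^c}-\phi_E$ obeys
$$
\frac{d}{dt}\cot\frac\varphi2=\cos\alpha\,\cot\frac\varphi2+s\sin\alpha .
$$
This has one equilibrium $P_E$, with eigenvalue $\cos\alpha$, and no other recurrent points. At $P_E$, (\ref{eq_WS}) gives $g_E=-g_{E^c}=R^2\cos\alpha/s>0$. The directions that split $E$ have eigenvalue $-g_E$, and those that split $E^c$ have eigenvalue $g_E$. For a single cluster $g_E=\cos\alpha$. This proves (a) and the claims about $P_E$.

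On $\Sigma_E$ we have $R>0$. So the ergodic measures on $\Sigma_E$ sit at the points $P_{E'}$ with $E'\supset E$, and $g_E>0$ at each of them. Averages of $g_E$ over a long enough time are therefore uniformly positive on $\Sigma_E$. By (\ref{eq_WS}), $\Sigma_E$ is asymptotically stable. Hence pseudo-orbits with small error that start close to $\Sigma_E$ remain close to it. This proves (b) for $|E|=n$.

For $|E|<n$ take adapted unstable and stable linear coordinates $(p,q)$ at $P_E$, so that $\Sigma_E=\{q=0\}$. Let $\mathcal N_E=\{|p|\le\varrho,\ |q|\le\varrho'\}$ with $\varrho'\ll\varrho\ll1$. On the face $|p|=\varrho$, $|p|$ is strictly increasing along pseudo-orbits with small error. A pseudo-orbit that starts near enough to $P_E$ stays too close to $\Sigma_E$ to meet the other face. So once it has left $\mathcal N_E$ it cannot return.
\end{proof}

Replacing $\alpha$ by $\alpha+\pi$ reverses time. So (a) and the first part of (b) also hold for $\cos\alpha<0$, and in that case every $P_E$ is unstable.

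{\em Proof of Theorem~\ref{thm_turn}}.
By (\ref{eq_phase}), (\ref{eq_spread}) and (\ref{eq_window}), the differences $\phi_j-\phi_n$ follow a pseudo-orbit on $J$, in the time $\eps t$. Its error is at most $C(n,a)S_0+O(\eps)$.

We first show that it cannot stay long in $\mathcal N_E$ when $P_E$ is unstable. Cover the part of the spiking branch where $|S|\le S_0$ and $1+\delta\le I\le3$ by finitely many small boxes in $(x,u)$, independent of $\eps$. Choose them so that, when all cells lie in one box, $I_j\ge1+\delta/2$ and each of $|S_j|$, $|x_j-x_k|$ and $|\phi_j-\theta_j|$ is at most $2S_0$. The window splits into a bounded number of intervals on each of which all cells lie in one box.

Let $\mathcal U$ be the region where all cells lie in a given box and the phase differences lie in $\mathcal N_E$. Let $p$ be the unstable coordinates at $P_E$. Let $q$ consist of the stable coordinates together with $\eps\phi_n$, $\eps^{-1/4}x$ and $\eps^{-2}u$. We may assume that the linearization of (\ref{eq_SK}) at $P_E$ has symmetric part at least $2\mu_0>0$ on the unstable space and at most $0$ on the stable space.

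In the frozen Jacobian, the block for the phase differences is $\eps$ times a matrix that is as close as we wish to this linearization, if $\mathcal N_E$ and $S_0$ are small. The block for $x$ has symmetric part at most $-\delta$. The entries from the phase differences to the scaled $x$ are $O(\eps^{3/4})$, and all other entries are $O(\eps^{5/4})$. For a tangent vector $v$ with scaled $x$ component $v_x$ we have
$$
C\eps^{3/4}|v_x||v|\le\delta|v_x|^2+O(\eps^{3/2})|v|^2 .
$$
Hence (\ref{eq_cone}) holds with $\mu=2\eps\mu_0$. Also $\tr A\ge d\eps\mu_0$ and $\|B\|\le\eps\mu_0/2$. By Proposition~\ref{prop_volume}, each stay in $\mathcal U$ lasts a negligible slow time. By Lemma~\ref{lem_SK}(b), the total slow time that $J$ spends in $\mathcal N_E'$ is negligible too.

Now choose a continuous function $f\ge0$ that vanishes at all $P_E$ and on $\{R=0\}$, and equals $R^2$ outside the sets $\mathcal N_E'$. Its integral against any invariant measure is zero, by Lemma~\ref{lem_SK}(a). Time averages along pseudo-orbits accumulate on invariant measures as the error tends to zero and the length to infinity. So $\langle f\rangle_J$ is as small as we wish if $S_0$, $\eps$ and $\eta$ are small.

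If $\cos\alpha<0$, all $P_E$ are unstable and (ii) follows. If $\cos\alpha>0$ and the pseudo-orbit avoids the neighborhood $\mathcal N_E'$ of the inphase state, the same argument gives $\langle R^2\rangle_J\le1/(4n)$. But for $S_0\le\frac14\cos\alpha$, Theorem~\ref{thm_sign} gives $\langle R^2\rangle_J\ge1/(2n)$. So the pseudo-orbit visits this neighborhood, and (i) follows from Lemma~\ref{lem_SK}(b).
\endproof

\subsection{Within-burst synchrony changes for $n$ bursters}

We now combine Theorem~\ref{thm_turn} with (\ref{eq_chance}). For the model (\ref{eq_AA}), $S$ vanishes at $I=r_m^2$, and $G$ has the sign of $4\kappa_1(I-1)-\sigma\kappa_2(r_m^2-I)$. This gives the following.

\begin{corollary}\label{cor_change}
Consider (\ref{eq_main}), (\ref{eq_AA}) with all-to-all coupling, any $n\ge2$, $\kappa_1>0$ and initial state (\ref{eq_initial}). Suppose that $r_m^2$ and
$$
I_*=\frac{4\kappa_1+\sigma\kappa_2r_m^2}{4\kappa_1+\sigma\kappa_2}
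$$
both lie in $(1,1+\sqrt2)$. Fix $\delta>0$, and a closed subinterval of $(1,1+\sqrt2)$ that lies strictly on the other side of $I_*$ from $r_m^2$. For all small $\eps>0$, in every settled burst:

{\rm(i)} $R\ge1-\delta$ while $I$ is in a neighborhood of $r_m^2$ that is independent of $\eps$ and $\eta$;

{\rm(ii)} $\langle R^2\rangle\le1/n+O(\eps)$ over the time in which $I$ crosses the chosen subinterval.

\noindent The inphase epoch comes first if $\sigma\kappa_2>0$ and second if $\sigma\kappa_2<0$.
\end{corollary}

If $\sigma\kappa_2>0$, the condition on $I_*$ follows from that on $r_m^2$. The two orders are those seen in the two-cell simulations of \cite{AA}. For the values $\kappa_1/\kappa_2=\pm0.005$, $\sigma=3$ and $r_m=1.35$ used there, $|I_*-r_m^2|<0.006$.

Since $S_0$ does not depend on $\Omega$, higher order terms can produce any number of changes. Let $\cos\alpha>0$ and $\sin\alpha\neq0$, and mark each of finitely many disjoint closed intervals in $(1,1+\sqrt2)$ as coherent or not. By the Weierstrass theorem there is a polynomial $\Omega$ with $|S|<S_0$ on the intervals of the first kind and $G<0$ on the others. For small $\eps$, every settled burst then has $R\ge1-\delta$ on the first kind and satisfies (\ref{eq_chance}) on the others.

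\section{A sharp synchrony change for large populations}\label{sec_large}

Away from a turning point, the spread allowed by (\ref{eq_spread}) might be enough to unlock the spikes. We now give a range of parameters for (\ref{eq_AA}) where the spread is much smaller, and where the synchrony can be followed through the whole burst.

\begin{theorem}\label{thm_sharp}
Fix $0<a<1$, $1<r_m^2<1+\sqrt2$ and $\delta>0$. There are $\beta_0,\sigma_0>0$ with the following property. Consider (\ref{eq_main}), (\ref{eq_AA}) with all-to-all coupling and
$$
0<\beta:=\cos\alpha<\beta_0,\qquad\sin\alpha<0,\qquad\sigma>\sigma_0,\qquad n\ge(\sigma/\beta)^2 .
$$
Let $\eps>0$ be sufficiently small, and suppose that initially $\|z\|=1$ and $|u_j-1|\le\eps\beta/\sigma$. Let $t_N$ be the time in burst $N$ at which $I=r_m^2$. Then in every burst $\Delta\le\delta\eps$, and
$$
\langle R^2\rangle_{[T_N,t_N]}\le\delta,\qquad R(t)\ge1-\delta\quad\mbox{for }t_N\le t\le T_N'-\eps/\eta .
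$$
\end{theorem}

\begin{proof}
In this proof $C$ and $O(\cdot)$ depend only on $a$ and $r_m$. The symbol $o(1)$ refers to $\eps\to0$ with $\beta,\sigma,n$ fixed. Put $\beta_1=-\sin\alpha$, which is close to $1$, so that $G=\beta+\beta_1S$. For a pair of cells $j,k$ write
$$
y=(u_j-u_k)/\eps,\qquad\rho=x_j-x_k,\qquad\psi=\theta_j-\theta_k,\qquad\chi=\psi-y/\beta_1 .
$$
Bounds on these quantities are meant for all pairs. With $Z=\frac1n\sum z_k$ we have $K_j=e^{i\alpha}(Z/z_j-1/n)$.

Let $Y=M\beta/\sigma$, where $M=M(a,r_m)\ge2$ is chosen in Step 1. Note that $Y/\beta$ is small when $\sigma$ is large. We show that if a settled burst starts with $|y|\le Y$, then so does the next burst, which is therefore also settled.

{\em Step 1: the incoherent part contracts $y$.} Let $I_1=(1+r_m^2)/2$. The initial slow time $O(\eps^2)$, before (\ref{eq_band}) holds, changes $y$ by $o(1)$. After that, while $I\ge I_1$, we have $I_j=I+O(\eps)$, $\eps y'=-(I_j-I_k)$ and
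$$
\dot\rho=\eps y-(I_j+I_k-2)(I_j-I_k)+\eps\re(K_j-K_k).
$$
The term $\dot\rho=\eta\rho'$ is negligible after an integration by parts. So, in integrated form,
\begin{equation}\label{eq_y}
2(I-1)y'=-y-\re(K_j-K_k)+o(1).
\end{equation}
Also $2(I-1)I'=a-I+o(1)$ and $|K_j-K_k|\le2R+o(1)$. Hence
$$
\big(y/(I-a)\big)'=O(R)+o(1).
$$
We have $G\le-\beta$ for $I\ge r_m^2+C\beta/\sigma$. By (\ref{eq_chance}), the integral of $R$ in slow time from $T_N$ to $t_N$ is at most $C(n^{-1/2}+\beta/\sigma)\le C\beta/\sigma$. This gives the bound on $\langle R^2\rangle$. It also gives $|y|\le Y+C\beta/\sigma$ up to $t_N$, and
$$
|y(t_N)|\le\lambda Y+C\beta/\sigma,\qquad\lambda=\frac{r_m^2-a}{1+\sqrt2-a}<1,
$$
with $C$ independent of $M$. Fix $M$ so that $|y(t_N)|\le\frac12(1+\lambda)Y$.

It remains to show that, as long as $|y|\le Y$, the change in $y$ between $t_N$ and $T_{N+1}$ is at most $C(\beta^{1/6}+\sigma^{-1/2})Y$. For small $\beta$ and large $\sigma$ this is less than $\frac12(1-\lambda)Y$, so the bound $|y|\le Y$ persists.

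{\em Step 2: locking for $I_1\le I\le r_m^2$.} Apply Theorem~\ref{thm_turn}, with a small enough tolerance, to a short window ending at $t_N$. It gives $|\psi(t_N)|\le Y$. While $|\psi|\le4Y$ and $\rho=o(1)$,
\begin{equation}\label{eq_K}
K_j-K_k=-(\beta_1+i\beta)\psi+O(Y^2).
\end{equation}
Here $S\ge0$ and $\phi_j-\phi_k=\psi+o(1)$, and (\ref{eq_phase}) gives
$$
\eps^{-1}\frac{d}{dt}(\phi_j-\phi_k)=Sy-G\psi+O\big((1+S)Y^2\big)=-G\chi+O(\beta Y+SY^2).
$$
Since $|Sy|\le GY/\beta_1$ and $1+S\le G/\beta$, the first form keeps $|\psi|\le3Y$. As $G$ and $y$ vary at negligible speed, the second form then keeps
$$
|\chi|\le C(\beta Y/G+Y^2).
$$
By (\ref{eq_y}) and (\ref{eq_K}), $y'=O(|\chi|+Y^2)$ in integrated form. We have $\beta/G\le1$ always, and $\beta/G\le C\sigma^{-1/2}$ for $I\le r_m^2-\sigma^{-1/2}$. So $y$ changes by at most $CY\sigma^{-1/2}$ in this step. For $I\le(I_1+r_m^2)/2$ we have $|\chi|\le CY^2$.

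{\em Step 3: locking up to the fold.} The phase equation is no longer enough, because the amplitudes relax slowly near the fold. Put
$$
U=\bar u+1+\eps\beta(1-1/n),\qquad U_0=\eps\beta^{1/6}Y,\qquad\chi_0=\beta^{1/3}Y .
$$
We claim that $|\chi|\le\chi_0$ until $U$ has decreased to $U_0$. While this bound holds and $\rho=o(1)$, we have $|\psi|\le4Y$ and
$$
\re K_j=\beta(1-1/n)-\frac{\beta_1}{n}\sum_k(\theta_j-\theta_k)+O(Y^2).
$$
Hence $\dot x_j=U-(I_j-1)^2+O(\eps\chi_0)$. This is already true in the last part of Step 2. Since $\eps\chi_0\ll U_0$, the argument for (\ref{eq_band}) gives
\begin{equation}\label{eq_narrow}
|I_j-\hat I|\le C\eps\chi_0/\sqrt U,\qquad\hat I=1+\sqrt U,
\end{equation}
which in turn keeps $\rho=o(1)$.

Let $\Gamma=4\hat I\sqrt U$, $\Lambda=2\hat I\Omega'(\hat I)$, $\omega_0^2=\eps\beta_1\Lambda$ and $v=\Lambda\rho$. Then $\sigma/C\le\Lambda\le C\sigma$, and these coefficients vary at negligible speed. By (\ref{eq_K}), (\ref{eq_narrow}) and the mean value theorem, the equations for $\psi$ and $\rho$ become those of a damped oscillator,
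$$
\dot\chi=v+f_1,\qquad\dot v=-(\Gamma+\Gamma_1)v-\omega_0^2\chi+f_2,
$$
where
$$
|\Gamma_1|\le C\eps\chi_0/\Gamma,\qquad|f_1|\le C\eps\beta Y+C\sigma(\eps\chi_0/\Gamma)^2,\qquad|f_2|\le C\omega_0^2Y^2 .
$$
Put $V=\frac12(v+\Gamma\chi)^2+\frac12v^2+\omega_0^2\chi^2$ and $X^2=v^2+\omega_0^2\chi^2$. Differentiation gives
\begin{equation}\label{eq_V}
\dot V\le-\Gamma X^2\Big[1-C\Big(\frac1\Gamma+\frac1{\omega_0}\Big)\Big(|\Gamma_1|+\frac{|f_2|}X\Big)-C\Big(\frac{\omega_0}\Gamma+\frac\Gamma{\omega_0}\Big)\frac{|f_1|}X\Big].
\end{equation}
Moreover
$$
\tfrac14(\Gamma^2+\omega_0^2)\chi^2\le V\le\tfrac32(\Gamma^2+\omega_0^2)X^2/\omega_0^2 .
$$
Consider the set $V\le(\Gamma^2+\omega_0^2)\chi_0^2/16$. In it $|\chi|\le\chi_0/2$, and on its boundary $X\ge\omega_0\chi_0/5$. We have $\Gamma,\omega_0\ge\sqrt{U_0}$. So on the boundary, the terms in the bracket of (\ref{eq_V}) that contain $\Gamma_1$, $f_2$ and $f_1$ are at most
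$$
C\frac{\eps\chi_0}{U_0}=C\beta^{1/6},\qquad
C\sqrt{\frac{\eps\sigma}{U_0}}\,\frac{Y^2}{\chi_0}\le C\beta^{1/12},\qquad
C\frac{\beta^{2/3}}{\sigma}+o(1),
$$
respectively. For small $\beta$ the solution therefore cannot leave the set. It starts inside, because at $I=I_1$ we have $|\chi|\le CY^2$, $v=o(1)$ and $\Gamma\ge1/C$. This proves the claim.

By (\ref{eq_narrow}), $|y'|\le C\chi_0/\sqrt U$, while $U'\le-(1-a)/2$. So $y$ changes by at most $C\chi_0$ in this step. Throughout Steps 2 and 3 we have $|\psi|\le4Y$, and hence $R\ge1-\delta$.

{\em Step 4: the cells stop together.} Let $\mathcal E=\frac1n\sum I_j$ and $\mathcal V=\frac1n\sum|z_j-Z|^2=\mathcal E-|Z|^2$. Then $U'=a-\mathcal E$ and
\begin{equation}\label{eq_energy}
\tfrac12\dot{\mathcal E}=U\mathcal E+\frac1n\sum_j(u_j-\bar u)I_j-\eps\beta\mathcal V-\frac1n\sum_jI_j(I_j-1)^2 .
\end{equation}
In the second term we may replace $I_j$ by $I_j-|Z|^2$. By the Cauchy-Schwarz inequality that term is at most $2\eps Y\sqrt{\mathcal E\mathcal V}\le\eps\beta\mathcal V+\eps Y^2\mathcal E/\beta$. Thus
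$$
\tfrac12\dot{\mathcal E}\le(U+\eps Y^2/\beta)\mathcal E .
$$
While $\mathcal E\ge a_1=(1+a)/2$ we have $U'\le-(1-a)/3$. So $\mathcal E$ falls to $a_1$ within a slow time $C(U_0+\eps Y^2/\beta)$.

Once $\mathcal E\le a_1$ we have $|Z|\le\sqrt{a_1}$. A cell with $|z_j|\le(1+\sqrt{a_1})/2$ has $I_j(I_j-1)^2\ge I_j/C$, and any other cell has $|z_j-Z|^2\ge I_j/C$. So the last two terms of (\ref{eq_energy}) add up to at most $-\eps\beta\mathcal E/C$. The first two add up to at most $3\eps Y\mathcal E$ while $U\le2U_0$. As $Y/\beta$ is small, $\|z\|$ drops to $\eps$ in negligible slow time.

This step contains $T_N'$ and lasts a slow time at most $C\eps(\beta^{1/6}+1/\sigma)Y<\eps$. Since $|y'|\le C/\eps$, it changes $y$ by at most $C(\beta^{1/6}+1/\sigma)Y$. In the slow passage that follows, $\|z\|\le\eps$ except for a negligible slow time, so $y$ changes by $o(1)$ before $T_{N+1}$.
\end{proof}

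\section{Conclusion}\label{sec_discuss}

For weak coupling and small multiplicative noise, we have shown that the within-burst synchrony changes of \cite{AA} occur in the unconstrained system for any number of bursters. Burst synchrony does not have to be assumed. From the initial states (\ref{eq_initial}) it develops on every strongly connected network, at a rate that does not involve the coupling. Spike synchrony does depend on the coupling, and on undirected networks its sign is governed by the single function $G$.

The turning point of the frequency has two roles. For nearly imaginary coupling it lies close to the point where $G$ changes sign, as was seen in \cite{AA}. It is also the place where the spiking frequencies do not feel the differences between the slow variables. This second role is invisible in the constrained model, and it is what lets a population of any size fall into phase. In the setting of Theorem~\ref{thm_sharp} the two parts of the burst support each other. The incoherent part draws the slow variables together, and the inphase part makes the cells stop together.

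Some noise is needed for these statements to hold from all the allowed initial states, since without it an all-to-all network that starts exactly inphase stays so. We have not treated additive noise, which shortens the slow passage \cite{BER,SRT}. Our bounds on $\eps$ are not explicit and may depend on $n$, so we do not claim that they include the coupling strengths simulated in \cite{AA}. The sharp profile is proved only for changes from incoherence to synchrony. Finally, we have bounded the order parameter in the incoherent part of the burst without identifying the phase pattern there. Whether that pattern shows the spontaneous changes of clustering anticipated in \cite{AA} remains open.

\end{document}
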